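# BROADCAST OPTIMIZATION OVER FIXED POINT SETS WITH BYZANTINE PEERS UNDER A REDUNDANT ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka proved that a broadcast algorithm minimizes a sum of strongly convex functions over the common fixed points of firmly nonexpansive mappings, provided every peer follows the algorithm. This paper extends that result to networks in which up to $q$ of the $K$ peers answer arbitrarily. For $q\ge1$, we assume a linear error bound, with constant $\kappa$, that survives the deletion of $q$ honest peers. We give a randomized broadcast algorithm that converges almost surely to the exact solution when the gradients of the objective are reliable. For $q=0$, convergence needs no error bound. Given bounds on the problem constants, the algorithm reaches accuracy $\varepsilon$ with high probability in $\tilde O((q+1)\varepsilon^{-\Gamma})$ rounds, in any dimension. The exponent is $\Gamma=2$ if $q\le K/(800\kappa^2)$ and $\Gamma=O(\kappa^8\log2\kappa)$ in general. We also show that a cost exponential in $\kappa^2$ is unavoidable. If the faulty peers falsify gradients as well, and their fraction is small compared with the inverse condition number of the objective, then the iterates still approach the true feasible set and the remaining error has the smallest possible order.

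*Key words and phrases.* Byzantine fault tolerance, distributed optimization, error bound, fixed point set, nonexpansive mapping, peer-to-peer network.

## 1. Introduction

The members of a peer-to-peer (P2P) network keep their preferences and constraints to themselves, and nobody can check what they compute. Iiduka [11] modeled storage allocation in such a network as the minimization of a sum of smooth, strongly convex functions $f^{(i)}$ over the common fixed points of firmly nonexpansive mappings $T^{(i)}$, where only peer $i$ knows $f^{(i)}$ and $T^{(i)}$. He proved that an incremental algorithm and a broadcast algorithm converge to the solution [11, Theorems 4.1 and 5.1]. Related work admits quasi-nonexpansive mappings and nonsmooth objectives [5, 12]. For best approximation under a linear error bound, Barros et al. [2] reach accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations.

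All of these results require every peer to answer truthfully, although the peers in the application are selfish. In the broadcast algorithm of [11], one peer can place the next iterate anywhere. It can also announce a plausible constraint that it does not have and thereby cut off the solution. In this paper, we remove the requirement of truthfulness for up to $q$ unknown *faulty* (Byzantine) peers.

Gupta and Vaidya [8] showed that exact fault tolerance is governed by redundancy among the honest peers. The algorithms that work under redundancy alone [8, 14] search through subsets of the peers, at a cost exponential in $q$. Robust aggregation of gradients [1, 13] is cheap, but its guarantees have an error floor that grows with the disagreement among honest gradients. If private constraints are turned into penalties, the Lagrange multipliers enter this floor, even when the objective is public. Faulty private constraints were studied in [17], and corrupted linear equations in [9]. Both papers concern feasibility, and both limit the fraction of faults in terms of a regularity constant. Optimization poses a further difficulty: redundancy lets one verify that a point is feasible, but it gives no direct way to verify that no better point is being concealed.

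Our main contribution is a broadcast algorithm on which false constraints leave no error floor, and whose cost is polynomial for each fixed value of the constant $\kappa$ in a redundant error bound (Theorem 4.1). Any fraction of faulty peers below one half is compatible with a fixed $\kappa$. We know of no earlier polynomial bound for this problem. The case $q=0$ yields convergence under weaker hypotheses than those of [11, Theorem 5.1]. We treat only the broadcast setting, since on the one-way ring of the incremental algorithm a faulty peer controls everything that its successor receives.

The algorithm uses several familiar devices: exact penalties [4], accuracy certificates [15], elimination of detected cheaters [10], and sampling in the hope of a clean sample [7]. It also reweights the peers, as in robust statistics [6] and in boosting proofs of regularity lemmas [16]. The new ingredient is an *audit*, which makes the peers' own statements the objectives of further optimization problems. To sustain a slightly false statement, the faulty peers must make increasingly false ones, until one can be refuted.

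Section 2 describes the network. Section 3 states the problem and the assumptions. Section 4 presents the algorithm and the main theorem, and Section 5 constructs the audits. Section 6 gives examples that limit what any algorithm can do. Section 7 concludes the paper.

## 2. Preliminaries

Let $\mathcal I:=\{1,\dots,K\}$, $\operatorname{av}_i:=\frac1K\sum_{i\in\mathcal I}$, and $t^+:=\max\{t,0\}$. We write $P_C$ for the metric projection onto a closed convex set $C\subset\mathbb R^m$ and $d(\cdot,C)$ for the distance to it. The *slope* of an affine function $\ell$ is $\|\nabla\ell\|$.

A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle$ for all $x,y$. For $z\in\mathrm{Fix}(T)$, this gives
$$\|x-Tx\|^2\le\langle x-Tx,x-z\rangle,\qquad \|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2. \tag{2.1}$$
In particular, $\|x-Tx\|\le d(x,\mathrm{Fix}(T))$.

The network consists of a trusted operator and the peers in $\mathcal I$. Each peer $i$ in an unknown set $\mathcal H\subset\mathcal I$ is *honest* and holds a firmly nonexpansive mapping $T^{(i)}\colon\mathbb R^m\to\mathbb R^m$. The other peers are faulty, and the operator knows a bound $q<K$ on their number. The operator's own data can be entered as one or more honest peers that it simulates. We assume that
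$$C:=\bigcap_{i\in\mathcal H}\mathrm{Fix}(T^{(i)})\neq\emptyset .$$

In one *round*, the operator broadcasts a point $x$, and each honest peer returns $T^{(i)}x$ and, if asked, the gradient of its objective. The faulty peers answer arbitrarily. They may collude and may know all the data and the entire past, but not the operator's future random choices.

The operator works in a closed ball $B$ of diameter $\Delta$ and keeps a set $E$ of *excluded* peers. When peer $i$ answers $y$ at $x\in B$, the operator records
$$r_i:=\min\{\|x-y\|,\Delta\},\qquad a_i:=\frac{x-y}{\|x-y\|}.$$
It sets both to zero if $y=x$, if no answer arrives, or if $i\in E$. If $B$ meets $C$, then $r_i=\|x-T^{(i)}x\|$ for $i\in\mathcal H\setminus E$.

A *claim* of peer $i$ is a convex combination of the affine functions $z\mapsto r_i+\langle a_i,z-x\rangle$ obtained from its answers. Every claim has slope at most $1$ and is at most $2\Delta$ on $B$. By (2.1), a claim $\ell_i$ of an honest peer is nonpositive on $C$. Hence,
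$$\ell_i(x)\le d(x,C)\qquad(i\in\mathcal H,\ x\in\mathbb R^m). \tag{2.2}$$

## 3. Main Problem

**Problem 3.1.** *Find the minimizer $p^\star$ over $C$ of a differentiable, $\alpha$-strongly convex function $f\colon\mathbb R^m\to\mathbb R$.*

### 3.1. Redundancy of the constraints

Suppose for the moment that $f$ is public. If deleting a set $A$ of at most $q$ honest peers changes the solution, then the operator cannot determine $p^\star$. Indeed, let the faulty peers imitate the identity mapping. The same answers then arise in a network where those peers are honest and the peers in $A$ are faulty.

If no such deletion changes the solution, the selection rule of [8, 14] applies. For every $A$ with $|A|\le2q$, let $(p_n^A)$ be generated by a convergent fault-free method that ignores $A$. Output $p_n^A$ for a set $A$ with $|A|\le q$ that minimizes $\max_{|A'|\le q}\|p_n^A-p_n^{A\cup A'}\|$. The choice $A=\mathcal I\setminus\mathcal H$ shows that the minimum tends to $0$. The choice $A'=\mathcal I\setminus\mathcal H$ then shows that the output tends to $p^\star$.

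This procedure needs exponentially many runs. To avoid them, we use a quantitative form of redundancy.

**Assumption 3.1.** *There is an integer $\kappa\ge1$ such that, for every $S\subset\mathcal H$ with $|\mathcal H\setminus S|\le q$,*
$$d(x,C)\le\frac\kappa K\sum_{i\in S}\|x-T^{(i)}x\|\qquad(x\in\mathbb R^m).$$

If the $T^{(i)}$ are projections onto polyhedra, this holds for some $\kappa$ whenever $\bigcap_{i\in S}\mathrm{Fix}(T^{(i)})=C$ for all such $S$, because finite families of polyhedra are linearly regular [3]. If $T^{(i)}=P_C$ for all honest $i$ and $K>2q$, it holds with $\kappa=\lceil K/(K-2q)\rceil$. In general, no two peers need hold the same mapping, so their answers cannot be checked by a majority vote.

### 3.2. Information about the objective

**Assumption 3.2.** *There is $\zeta\ge0$ such that, in any round, the operator can obtain a vector $g$ satisfying, at the broadcast point $x$,*
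$$\|g-\nabla f(x)\|\le\zeta+\frac\alpha2\|x-p^\star\|.$$

This holds with $\zeta=0$ if $f$ belongs to the operator, or if $f$ is the mean of private functions whose gradients are reported truthfully. The following standard type of aggregation covers falsified gradients.

**Proposition 3.1.** *Let $f=|\mathcal H|^{-1}\sum_{i\in\mathcal H}f^{(i)}$, where each $\nabla f^{(i)}$ is $L$-Lipschitz continuous, and let $q\le\alpha K/(24L)$. Put $\sigma(x):=\max_{i\in\mathcal H}\|\nabla f^{(i)}(x)-\nabla f(x)\|$. Then Assumption 3.2 holds with $\zeta=6q\sigma(p^\star)/K$.*

*Proof.* From the $K$ reported gradients, delete a farthest pair $q$ times. Let $g$ be the mean of the rest. If two remaining vectors were more than $2\sigma(x)$ apart, then so would be every deleted pair. Each deleted pair would contain a faulty vector, and all remaining vectors would be honest, a contradiction.

Since some honest vector remains, every remaining vector is within $3\sigma(x)$ of $\nabla f(x)$. The honest deviations from $\nabla f(x)$ sum to zero, and at most $2q$ of them were deleted. Thus,
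$$\|g-\nabla f(x)\|\le\frac{5q\,\sigma(x)}{K-2q}\le\frac{6q}K\bigl(\sigma(p^\star)+2L\|x-p^\star\|\bigr).\qquad\square$$

### 3.3. The basic broadcast iteration

All of our algorithms are built from the following subgradient iteration. Its output is an accuracy certificate in the spirit of [15], split according to the peer that supplied each part.

**Algorithm 3.1** (sweep)**.** The inputs are weights $\omega_i\ge0$, a tolerance $\delta>0$, and a rule that supplies a vector $u_t$ in round $t$.

*Step 0.* Let $x_1$ be the center of $B$, and put $t:=1$.

*Step 1.* Broadcast $x_t$, record $r_{i,t}$ and $a_{i,t}$, and set
$$h_t:=u_t+\sum_i\omega_ia_{i,t},\qquad \lambda_t:=\frac{\delta}{\max\{1,\|h_t\|^2\}},\qquad x_{t+1}:=P_B(x_t-\lambda_th_t).$$

*Step 2.* If $\sum_{k\le t}\lambda_k<\Delta^2/\delta$, increase $t$ and go to Step 1. Otherwise, put $\bar\lambda_k:=\lambda_k/\sum_{j\le t}\lambda_j$, and return the point $\bar x:=\sum_k\bar\lambda_kx_k$ and the claims
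$$\ell_i(z):=\sum_k\bar\lambda_k\bigl(r_{i,k}+\langle a_{i,k},z-x_k\rangle\bigr)\qquad(i\in\mathcal I).$$

**Proposition 3.2.** *If $H\ge1$ and $\|u_t\|+\sum_i\omega_i\le H$ for all $t$, then a sweep takes at most $\lceil(H\Delta/\delta)^2\rceil$ rounds, and*
$$\sum_t\bar\lambda_t\Bigl(\langle u_t,x_t-z\rangle+\sum_i\omega_ir_{i,t}\Bigr)\le\delta+\sum_i\omega_i\ell_i(z)\qquad(z\in B). \tag{3.1}$$
*In particular, if $\ell$ is affine, $u_t=-\nabla\ell$, and $\ell(x_t)\le\sum_i\omega_ir_{i,t}$ for all $t$, then*
$$\ell\le\delta+\sum_i\omega_i\ell_i\quad\text{on }B. \tag{3.2}$$

*Proof.* The number of rounds follows from $\lambda_t\ge\delta/H^2$. For $z\in B$,
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\lambda_t\langle h_t,x_t-z\rangle+\lambda_t\delta .$$
Summing and using the stopping rule gives $\sum_t\bar\lambda_t\langle h_t,x_t-z\rangle\le\delta$, which is (3.1). For (3.2), use $\langle u_t,x_t-z\rangle=\ell(z)-\ell(x_t)$. $\square$

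## 4. Distributed Control in the Presence of Faulty Peers

The algorithm proceeds in stages. Each stage is given a point $c$, a number $R>0$, and an integer $\kappa$. It uses the ball $B$ with center $c$ and radius $2R$, so that $\Delta=4R$. We call the stage *regular* if the following hold:

- $\|c-p^\star\|\le R$;
- no honest peer is excluded at its start;
- either $q=0$, or Assumption 3.1 holds with the given $\kappa$.

**Definition 4.1.** An *audit with exponent $\Gamma\ge2$* takes a number $\tau\in(0,1/2]$ and the claims $(\ell_i)$ of a sweep. It uses at most $\tau^{-\Gamma}$ rounds and may *convict* one peer outside $E$. In a regular stage, it must satisfy two conditions.

(A1) It never convicts an honest peer.

(A2) If $\operatorname{av}_i\ell_i(p^\star)\ge\tau\Delta$, then, conditionally on the past, it convicts some peer with probability at least $1/2$.

Section 5 constructs audits with
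$$\Gamma=2\ \text{ if } q\le\frac K{800\kappa^2},\qquad \Gamma=O(\kappa^8\log2\kappa)\ \text{ in general}. \tag{4.1}$$

**Algorithm 4.1** (one stage of the audited broadcast algorithm)**.** The inputs are $c,R,\kappa,E$, numbers $\rho>0$ and $\tau\in(0,1/2]$, and an integer $J$.

*Step 1.* Run a sweep with $\omega_i:=1/K$, $\delta:=\tau\Delta$, and $u_t:=g_t/\rho$, where $g_t$ is the vector of Assumption 3.2 at $x_t$.

*Step 2.* If $|E|<q$, audit the claims of this sweep $J$ times with parameter $\tau$. At the first conviction, add the convicted peer to $E$ and go to Step 1.

*Step 3.* Output the point $\bar x$ from the last execution of Step 1.

Our main theorem is the following.

**Theorem 4.1.** *Let Assumption 3.2 hold, and let $p_0\in\mathbb R^m$. The following hold for every strategy of the faulty peers.*

(i) *Suppose that $q=0$, or that Assumption 3.1 holds with some unknown constant. For $n\ge1$, let $p_n$ be the output of Algorithm 4.1 with $c=p_0$, $E=\emptyset$, $R=\kappa=\rho=J=n$, and $\tau=1/(2n^3)$. Then, almost surely,*
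$$\lim_{n\to\infty}d(p_n,C)=0,\qquad\limsup_{n\to\infty}\|p_n-p^\star\|\le\frac{2\zeta}\alpha .$$
*In particular, $p_n\to p^\star$ if $\zeta=0$.*

(ii) *Suppose that Assumption 3.1 holds. Let the operator know $\kappa$, $\alpha$, a number $R_0\ge\|p_0-p^\star\|$, and a number $G\ge\max\{\alpha R_0,\|\nabla f(p^\star)\|\}$ that bounds $\|g\|$ whenever $\|x-p^\star\|\le3R_0$. Let $\eta\in(0,1)$ and $\varepsilon\in(0,R_0)$ with $\varepsilon\ge6\zeta/\alpha$. Put $n_0:=\lceil\log_2(R_0/\varepsilon)\rceil$ and $J:=\lceil\log_2((n_0+q)/\eta)\rceil$.*

*Start with $E=\emptyset$ and retain $E$ between stages. For $0\le n<n_0$, let $p_{n+1}$ be the output of Algorithm 4.1 with*
$$c=p_n,\qquad R=2^{-n}R_0,\qquad\rho=\kappa G,\qquad\tau=\frac{\alpha R}{256\kappa G}.$$
*Then, with probability at least $1-\eta$, we have $\|p_{n_0}-p^\star\|\le\varepsilon$, and the number of rounds is at most*
$$(q+2)(J+5)\left(\frac{256\kappa G}{\alpha\varepsilon}\right)^{\Gamma}, \tag{4.2}$$
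*where $\Gamma$ is given by* (4.1).

For $q=0$, part (i) solves the problem of [11, Theorem 5.1], with strong convexity required only of the sum and without Lipschitz continuity of the gradients. For fixed $\kappa$, the bound (4.2) is nearly linear in $q$ and does not grow with $m$ or $K$. When $q\le K/(800\kappa^2)$, its exponent in $\varepsilon$ equals that of the fault-free bound in [2]. In the setting of Proposition 3.1, the limiting error is at most $12q\sigma(p^\star)/(\alpha K)$. This quantity involves neither $\kappa$ nor the multipliers, and Example 6.1 shows that its order is optimal.

*Proof.* Consider a regular stage. By (A1), only faulty peers are excluded. Call an execution of Step 1 a *miss* if $\operatorname{av}_i\ell_i(p^\star)\ge\tau\Delta$ and no conviction follows.

If $|E|=q$, all faulty peers are excluded, so $\operatorname{av}_i\ell_i(p^\star)\le0$ and a miss is impossible. Otherwise, (A2) bounds its conditional probability by $2^{-J}$.

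Put $G_0:=\|\nabla f(p^\star)\|$ and $\varrho(x):=K^{-1}\sum_{i\in\mathcal H}\|x-T^{(i)}x\|$. Optimality gives $\langle\nabla f(p^\star),P_Cx-p^\star\rangle\ge0$. Together with strong convexity and Assumption 3.2, this yields
$$\begin{aligned}\langle g,x-p^\star\rangle&\ge-G_0d(x,C)+\frac\alpha2\|x-p^\star\|^2-\zeta\|x-p^\star\|\\&\ge-G_0d(x,C)+\frac\alpha4\|x-p^\star\|^2-\frac{\zeta^2}\alpha .\end{aligned}$$
Let $\mathsf S$, $\mathsf D$, and $\mathsf Q$ be the $\bar\lambda_t$-weighted means of $\|x_t-p^\star\|^2$, $d(x_t,C)$, and $\varrho(x_t)$ in the last execution of Step 1. If that execution is not a miss, (3.1) at $z=p^\star$ gives
$$\frac\alpha4\mathsf S-G_0\mathsf D+\rho\,\mathsf Q\le8\rho\tau R+\frac{\zeta^2}\alpha. \tag{4.3}$$
By convexity, $\|\bar x-p^\star\|^2\le\mathsf S$ and $d(\bar x,C)\le\mathsf D$.

(i) Every stage terminates, because $g$ is bounded on $B$ and there are at most $q$ convictions. All sufficiently late stages are regular, and such a stage $n$ contains a miss with probability at most $q2^{-n}$. By the Borel–Cantelli lemma, almost surely,
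$$\frac\alpha4\mathsf S_n-G_0\mathsf D_n+n\mathsf Q_n\le\frac4n+\frac{\zeta^2}\alpha\quad\text{for all large }n. \tag{4.4}$$
Since $\mathsf D_n\le\sqrt{\mathsf S_n}$, the sequence $(\mathsf S_n)$ is bounded and $\mathsf Q_n\to0$.

Fix $e>0$. The set $\{x\colon d(x,C)\ge e(1+\|x-p^\star\|^2)\}$ is compact and disjoint from $C$, so $\varrho$ is bounded away from zero on it. Hence, there is $M$ such that
$$d(x,C)\le e(1+\|x-p^\star\|^2)+M\varrho(x)\qquad(x\in\mathbb R^m).$$
Thus, $\mathsf D_n\le e(1+\mathsf S_n)+M\mathsf Q_n$. As $e$ is arbitrary, $\mathsf D_n\to0$. Then (4.4) gives $\limsup_n\mathsf S_n\le4\zeta^2/\alpha^2$.

(ii) Step 1 is executed at most $n_0+q$ times. With probability at least $1-\eta$, therefore, no regular stage contains a miss. We work on this event.

Stage $0$ is regular. If stage $n<n_0$ is regular, then $G_0\mathsf D\le\rho\,\mathsf Q$ by Assumption 3.1, and $R>\varepsilon\ge6\zeta/\alpha$. Inequality (4.3) gives
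$$\|p_{n+1}-p^\star\|^2\le\frac{R^2}8+\frac{4\zeta^2}{\alpha^2}\le\frac{R^2}4 .$$
By induction, all stages are regular and $\|p_{n_0}-p^\star\|\le\varepsilon$.

Proposition 3.2 applies to Step 1 with $H=2$. One execution of Steps 1 and 2 thus takes at most $(5+J)\tau^{-\Gamma}$ rounds. The parameter $\tau$ is halved at each stage and remains above $\alpha\varepsilon/(256\kappa G)$. Summing the geometric series and adding at most $q$ repetitions gives (4.2). $\square$

## 5. Construction of the Audits

Throughout this section, $q\ge1$ and the stage is regular; the bounds on the number of rounds do not use regularity. We rescale lengths so that $\Delta=1$, which affects neither firm nonexpansivity nor Assumption 3.1. An excluded peer has the zero claim and cannot be convicted by the tests below. Any conviction ends the whole audit.

### 5.1. A small fraction of faulty peers

When the faulty peers are few, a violation in the mean claim forces much larger violations in some individual claims. We sample claims and test them recursively.

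**Algorithm 5.1** (recursive audit)**.** The inputs are claims $(\ell_i)$ and $\tau>0$. For every integer $k\ge0$ such that $\tau_k:=400\kappa^22^k\tau\le2$, perform the following steps $8\tau_k/\tau$ times.

*Step 1.* Draw $j\in\mathcal I$ uniformly. Run a sweep with $u_t:=-\nabla\ell_j$, $\omega_i:=\kappa/K$, and $\delta:=\tau_k/2$.

*Step 2.* If $\ell_j(x_t)>\kappa\operatorname{av}_ir_{i,t}$ for some $t$, convict $j$. Otherwise, apply Algorithm 5.1 to the claims of this sweep, with parameter $\tau_k/(2\kappa)$.

**Theorem 5.1.** *If $q\le K/(800\kappa^2)$, then Algorithm 5.1 is an audit with exponent $2$.*

*Proof.* Condition (A1) follows from (2.2) and $d(x_t,C)\le\kappa\operatorname{av}_ir_{i,t}$.

Each recursive call multiplies the parameter by at least $200$, so we may use induction on the depth of the recursion. A sweep at scale $k$ takes at most $\lceil(4\kappa/\tau_k)^2\rceil\le20\kappa^2/\tau_k^2$ rounds. By induction, the ensuing call takes at most $4\kappa^2/\tau_k^2$ rounds. The total is at most
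$$\sum_k\frac{8\tau_k}\tau\cdot\frac{24\kappa^2}{\tau_k^2}\le\frac{384\kappa^2}{\tau\tau_0}\le\tau^{-2}.$$

For (A2), suppose that $\operatorname{av}_i\ell_i(p^\star)\ge\tau$. Let $\pi_k$ be the fraction of peers with $\ell_i(p^\star)\in[\tau_k,2\tau_k)$; it is zero when $\tau_k>2$. Only faulty peers have positive values at $p^\star$, so the values below $\tau_0$ contribute at most $q\tau_0/K\le\tau/2$ to the mean. Hence, $\sum_k\pi_k\tau_k\ge\tau/4$. In particular, $\tau_0\le2$, which settles the base case.

Suppose that a draw at scale $k$ satisfies $\ell_j(p^\star)\ge\tau_k$. Either $j$ is convicted, or (3.2) shows that the mean of the new claims at $p^\star$ is at least $\tau_k/(2\kappa)$. In the latter case, induction gives a conviction with probability at least $1/2$. The probability of no conviction is therefore at most
$$\prod_k(1-\pi_k/2)^{8\tau_k/\tau}\le\exp(-1)<\frac12 .\qquad\square$$

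### 5.2. An arbitrary fraction of faulty peers

When the faulty peers are numerous, individual claims need not have larger violations. We instead combine claims so that their slopes nearly cancel while their violations add up.

Define
$$\chi:=8\kappa,\quad\mu:=4\chi^2,\quad\beta:=\frac1{8\mu},\quad s:=\beta^{-2},\quad\theta:=\chi^{-s},\quad\gamma:=\frac6\beta\log\frac3\theta,$$
$$\delta:=\frac{\beta\tau}{17},\quad\pi:=\delta^\gamma\Bigl(\frac\theta2\Bigr)^{s/2},\quad n_1:=\Bigl\lceil\log_2\frac2\pi\Bigr\rceil,\quad n_2:=\Bigl\lceil8\chi^2\log\frac{2\mu\chi}\delta\Bigr\rceil .$$
Put $b:=\min\{K,\,q+\lfloor K/(2\kappa)\rfloor\}$, so that $b/K\ge4/\chi$. Let
$$W:=\Bigl\{w\in[0,1]^K\colon\sum_i(1-w_i)\le b\Bigr\},\qquad D:=C\cap B .$$
From the answers in any round, the operator can compute $\Psi:=\chi\min_{w\in W}\operatorname{av}_iw_ir_i$ by discarding the $b$ largest residuals.

**Proposition 5.1.** *The answers at any $x\in B$ satisfy $d(x,D)\le\Psi\le\chi\,d(x,D)$.*

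*Proof.* Put $d:=d(x,C)$, $t:=4d/(1+4d)$, and $y:=(1-t)P_Cx+tp^\star\in C$. Then
$$\|y-c\|\le(1-t)(1/2+d)+t/4=1/2,$$
so $y\in D$. Moreover, $\|y-P_Cx\|\le t\|x-p^\star\|\le3d$. Hence, $d(x,D)\le4d$.

The extreme points of $W$ are the $0$–$1$ vectors with at most $b$ zeros. Each honest residual is at most $d$. Deleting up to $K/(2\kappa)$ further terms from the sum in Assumption 3.1 therefore leaves $\kappa\operatorname{av}_iw_ir_i\ge d/2$ for every $w\in W$. This proves the lower bound on $\Psi$. For the upper bound, take the indicator vector $w=1_{\mathcal H}\in W$. $\square$

We say that a list of claims $(\ell_i)$ *backs* an affine function $\ell$ if
$$\|\nabla\ell\|\le1,\qquad\ell\le-\delta+2\mu\max_i\ell_i^+\quad\text{on }B. \tag{5.1}$$

**Algorithm 5.2** (one trial of the general audit)**.**

*Step 0.* Set $\ell:=\operatorname{av}_i\ell_i-\delta$ and $w:=(1,\dots,1)$. Perform Steps 1–3 at most $n_1$ times. If no alarm occurs, end the trial.

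*Step 1.* Run a sweep with $u_t:=-\nabla\ell$, $\omega_i:=\mu(w_i+\beta)/K$, and tolerance $\delta$. If $\ell(x_t)>\sum_i\omega_ir_{i,t}$ in some round, raise an *alarm* and go to Step 4 with $y:=x_t$. Otherwise, denote the new claims by $(\ell_i')$.

*Step 2.* Draw $j_1,\dots,j_s\in\mathcal I$ independently and uniformly, and set
$$\hat\ell:=\frac b{Ks}\sum_{k=1}^s\ell'_{j_k},\qquad\psi:=\hat\ell-\operatorname{av}_i(1-w_i)\ell_i' .$$

*Step 3.* Toss a fair coin to choose one of two moves.

(a) Set
$$\tilde\ell:=\ell-3\delta+\tfrac18\bigl(\psi+\beta\operatorname{av}_i\ell_i'\bigr),\qquad N:=1+\tfrac18\bigl(\|\nabla\psi\|+\beta\bigr).$$
Replace $\ell$ by $\tilde\ell/N$ and the list $(\ell_i)$ by $(\ell_i')$.

(b) Replace $w$ by the projection onto $W$ of $\bigl(w_i-\langle\nabla\ell_i',\nabla\psi\rangle\bigr)_{i\in\mathcal I}$.

*Step 4.* Do the following $n_2+1$ times, and then end the trial. Broadcast $y$. If $\ell_j(y)>\Psi$ for some $j$, convict $j$. Otherwise, draw $i\in\mathcal I$ uniformly and replace $y$ by $P_B(y-r_ia_i)$.

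**Theorem 5.2.** *Performing $\lceil2(2\chi)^{n_2}/\pi\rceil$ trials of Algorithm 5.2, each starting from the given claims, is an audit with exponent $O(\kappa^8\log2\kappa)$.*

*Proof.* Condition (A1) follows from (2.2), Proposition 5.1, and $D\subset C$. We divide the rest of the proof into four parts.

**1. The current list always backs $\ell$.** This is clear in Step 0, and move (b) changes neither $\ell$ nor the list. If Step 1 raises no alarm, then (3.2) gives
$$\ell\le\delta+\mu\operatorname{av}_i(w_i+\beta)\ell_i'\quad\text{on }B. \tag{5.2}$$
Since $\beta\mu=1/8$, it follows that, on $B$,
$$\tilde\ell\le-2\delta+\mu\Bigl(\operatorname{av}_i\bigl((1+\beta)w_i+\beta^2\bigr)\ell_i'+\beta\hat\ell\Bigr)\le-2\delta+2\mu\max_i(\ell_i')^+ .$$
Also, $\|\nabla\tilde\ell\|\le N$, and $1\le N\le2$ because $\|\nabla\psi\|\le2$. Hence, move (a) preserves (5.1). In particular, $\ell(p^\star)\le4\mu$ at all times.

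**2. After an alarm, a conviction has probability at least $(2\chi)^{-n_2}$.** By Proposition 5.1, the alarm point satisfies
$$\ell(y)>4\chi\,d(y,D). \tag{5.3}$$
At any point of $B$ satisfying (5.3), inequality (5.1) gives $\max_j\ell_j(y)>\delta/(2\mu)$. By Proposition 5.1, such a point produces a conviction if $d(y,D)\le\delta/(2\mu\chi)$.

Suppose that $d:=d(y,D)>0$. Call $i$ *good* if it is honest and $r_i\ge d/(2\chi)$. The honest residuals are at most $d$ and sum to at least $Kd/\chi$, so at least a fraction $1/(2\chi)$ of the peers are good.

After a good draw, (2.1) shows that the new distance $d'$ satisfies $d'^2\le d^2-r_i^2$. The point moves by at most
$$r_i\le\frac{d^2-d'^2}{r_i}\le4\chi(d-d').$$
Thus, a good draw preserves (5.3) and multiplies $d^2$ by at most $1-1/(4\chi^2)$. After $n_2$ good draws, $d\le\delta/(2\mu\chi)$, which proves the assertion.

**3. If the input claims satisfy $\operatorname{av}_i\ell_i(p^\star)\ge\tau$, an alarm has probability at least $\pi/2$.** Fix a set $F$ of exactly $b$ peers containing all faulty ones, and let $w^\star:=1_{\mathcal I\setminus F}\in W$. Put
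$$v:=\ell(p^\star),\qquad v_0:=\frac{16\delta}\beta,\qquad U:=\operatorname{av}_i(w_i-w_i^\star)^2\in[0,1].$$
Define the potential
$$\Phi:=\begin{cases}v^\gamma(\theta/2)^{sU/2}&\text{if }v\ge v_0,\\0&\text{otherwise.}\end{cases}$$
We claim that, conditionally on the past up to the end of a sweep without an alarm, Steps 2 and 3 produce a new potential $\Phi'$ with
$$\mathbb E\Phi'\ge2\Phi. \tag{5.4}$$

We may assume that $v\ge v_0$. The event that all $j_k$ lie in $F$ has probability $(b/K)^s\ge4\theta$. Write $\mathbb E_F$ for expectation conditional on this event. Then
$$\mathbb E_F\psi=\operatorname{av}_i(w_i-w_i^\star)\ell_i',\qquad\mathbb E_F\|\nabla\psi-\xi\|^2\le\frac1s=\beta^2,\quad\text{where }\xi:=\mathbb E_F\nabla\psi. \tag{5.5}$$

*Case $\|\xi\|>2\beta$.* Since $w^\star\in W$ and the claims have slope at most $1$, move (b) gives
$$U'\le U-2\langle\xi,\nabla\psi\rangle+\|\nabla\psi\|^2=U-\|\xi\|^2+\|\nabla\psi-\xi\|^2 .$$
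By (5.5) and Markov's inequality, with probability at least $\theta$ move (b) is chosen and $U'\le U-2/s$. On that event, $\Phi'\ge(2/\theta)\Phi$. This proves (5.4) in this case.

*Case $\|\xi\|\le2\beta$.* Here, (5.5) gives $\mathbb E_FN\le1+\beta/2$. It also gives
$$\mathbb E_F\tilde\ell(p^\star)=v-3\delta+\beta\mu\operatorname{av}_i(w_i+\beta)\ell_i'(p^\star)-\beta\mu\operatorname{av}_iw_i^\star\ell_i'(p^\star).$$
The last mean involves only honest claims and is nonpositive. By (5.2) and $v\ge v_0$,
$$\mathbb E_F\tilde\ell(p^\star)\ge v-3\delta+\beta(v-\delta)\ge(1+3\beta/4)v .$$
Let $V:=\tilde\ell(p^\star)^+$. Using $N\le2$ and Hölder's inequality, we obtain
$$\mathbb E_F\frac{V^\gamma}{N^\gamma}\ge\frac12\mathbb E_F\frac{V^\gamma}{N^{\gamma-1}}\ge\frac{(\mathbb E_FV)^\gamma}{2(\mathbb E_FN)^{\gamma-1}}\ge\frac{v^\gamma}2\Bigl(\frac{1+3\beta/4}{1+\beta/2}\Bigr)^\gamma\ge\frac{v^\gamma}2\exp\frac{\beta\gamma}6=\frac{3v^\gamma}{2\theta}.$$
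With probability at least $2\theta$, the sample lies in $F$ and move (a) is chosen. This move leaves $U$ unchanged. Discarding the outcomes with $V/N<v_0$ costs at most $v_0^\gamma\le v^\gamma$ in the expectation. Therefore,
$$\mathbb E\Phi'\ge(3v^\gamma-v^\gamma)(\theta/2)^{sU/2}=2\Phi,$$
which completes the proof of (5.4).

Let $Z_k$ be the potential after $k$ passes through Steps 1–3, set to zero once an alarm has occurred. Let $P_k$ be the probability of an alarm in pass $k+1$. Since $\Phi\le(4\mu)^\gamma$, inequality (5.4) gives
$$\mathbb EZ_k\le\tfrac12\mathbb EZ_{k+1}+(4\mu)^\gamma P_k .$$
Iterating yields
$$\sum_{k<n_1}P_k\ge\frac{Z_0}{(4\mu)^\gamma}-2^{-n_1}.$$
Initially, $v\ge\tau-\delta\ge v_0$ and $U\le1$. As $v_0/(4\mu)=32\delta$, the right side is at least $\pi-\pi/2$.

**4. Success probability and cost.** Under the hypothesis of (A2), parts 2 and 3 show that each trial convicts with conditional probability at least $(\pi/2)(2\chi)^{-n_2}$. All trials fail with probability at most $\exp(-1)$, which proves (A2).

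By Proposition 3.2, a trial takes at most $n_1\lceil(1+2\mu)^2/\delta^2\rceil+n_2+1$ rounds. We have $s=O(\kappa^4)$, $\gamma=O(\kappa^6\log2\kappa)$, and $\log(1/\delta)=O(\log(2\kappa/\tau))$. Since $\tau\le1/2$, the logarithm of the total number of rounds is
$$O\Bigl(\gamma\log\frac1\delta+(s^2+n_2)\log\chi\Bigr)=O\Bigl(\kappa^8\log(2\kappa)\log\frac1\tau\Bigr).\qquad\square$$

## 6. Examples Showing the Limits of Fault Tolerance

We first record the familiar obstruction caused by falsified gradients; compare [1, 13].

**Example 6.1.** On $\mathbb R$, let every $T^{(i)}$ be the identity, and let $\sigma>0$. Let $q$ peers answer according to $\alpha x^2/2-\sigma x$, and the others according to $\alpha x^2/2$. The mean of the honest objectives is minimized at $q\sigma/(\alpha K)$ if those $q$ peers are honest, and at $0$ if they are faulty. In both cases, the honest gradients are within $\sigma$ of their mean. The answers coincide, so no algorithm can guarantee an error below $q\sigma/(2\alpha K)$.

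The next result shows that an exponential dependence on $\kappa$ is inherent, even when the objective is public.

**Theorem 6.1.** *For every $q\ge1$, there is a family of instances with $K=m=100q$, $f(x)=\|x\|^2/2$, and $\|p^\star\|=1$, in which the $T^{(i)}$ are projections onto polytopes and Assumption 3.1 holds with $\kappa=\lceil900\sqrt q\rceil$, that has the following property. Suppose that a randomized algorithm accesses the peers only by requesting values of their mappings, and makes at most $n$ such requests. If it returns a point within $1/2$ of $p^\star$ with probability at least $1/2$ on every instance, then*
$$n\ge\frac{\exp(q/8)-2}6 .$$

Taking $R_0=\alpha=1$, $G=4$, and $\varepsilon=\eta=1/2$ shows that no bound of the form (4.2) can hold with $\Gamma=o(\kappa^2/\log\kappa)$.

*Proof.* Identify both the peers and the coordinates with $\{1,\dots,q\}\times\{1,\dots,100\}$. A word of length $q$ over $100$ letters then defines a subset of size $q$. Let $\mathcal F$ be a maximal family of words that contains the constant words and has pairwise intersections of size at most $q/10$.

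By Chernoff's bound, a random word agrees with a given word in more than $q/10$ places with probability at most $(\mathrm e/10)^{q/10}\le\exp(-q/8)$. Maximality therefore gives $|\mathcal F|\ge\exp(q/8)$. Put $z_F:=1_F/\sqrt q$ for $F\in\mathcal F$. These unit vectors are more than $1$ apart.

Let $Q_i$ be the convex hull of all means of four distinct vectors $z_{F'}$ with $i\notin F'$. In instance $F$, each peer $i\in F$ is faulty and answers with $P_{Q_i}$. Each peer $i\notin F$ is honest and holds the projection onto $C_i:=\operatorname{conv}(Q_i\cup\{z_F\})$.

We first verify Assumption 3.1. Let $S\subset\mathcal I\setminus F$ with $|\mathcal I\setminus S|\le2q$, and put $\Sigma:=\sum_{i\in S}d(x,C_i)$. Choose $k\in S$ with $d(x,C_k)\le\Sigma/|S|$. Write $P_{C_k}x=(1-t)z_F+ty$, where $t\in[0,1]$ and $y\in Q_k$. The $i$th coordinate vanishes on $C_i$, so
$$t\sum_{i\in S}y_i\le\sum_{i\in S}|x_i|+\sqrt{|S|}\,d(x,C_k)\le2\Sigma .$$
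By inclusion–exclusion, four distinct members of $\mathcal F$ have at most $2q+6q/10$ incidences with $\mathcal I\setminus S$. Hence, $\sum_{i\in S}y_i\ge\sqrt q/3$, and $t\le6\Sigma/\sqrt q$. It follows that
$$\|x-z_F\|\le\frac\Sigma{|S|}+\sqrt2\,t\le\frac{9\Sigma}{\sqrt q}.$$
Thus, $C=\{z_F\}$ and Assumption 3.1 holds.

Now fix the algorithm's random choices, and run it with every peer $i$ answering with $P_{Q_i}$. Consider a request at $x$ to peer $i$, and put $u:=x-P_{Q_i}x$. Instance $F$ would answer differently only if $i\notin F$ and
$$\langle u,z_F\rangle>\langle u,P_{Q_i}x\rangle=\max_{y\in Q_i}\langle u,y\rangle .$$
The maximum is the mean of the four largest values $\langle u,z_{F'}\rangle$ with $i\notin F'$. At most three of those values exceed it.

Consequently, all but at most $3n$ instances produce this same run, and its output is correct for at most one of them. Averaging over $F$ and over the random choices gives $(3n+1)/|\mathcal F|\ge1/2$. $\square$

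## 7. Conclusion

We extended broadcast optimization over fixed point sets to networks with a trusted operator and Byzantine peers. Under a redundant linear error bound and with reliable gradients, the audited algorithm converges to the exact solution. With known bounds on the problem constants, it needs polynomially many rounds for each fixed $\kappa$.

When the fraction of faulty peers is at most $1/(800\kappa^2)$, the exponent in the accuracy is $2$. For larger fractions, our exponent and constants are far too large for practical use. We have not closed the gap between the upper bound $O(\kappa^8\log2\kappa)$ and the lower bound of order $\kappa^2/\log\kappa$ for $\Gamma$. Nor do we know whether the exponential dependence on $\kappa$ can be confined to a factor independent of $\varepsilon$.
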